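\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lbb}{\mathbb{L}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{hypOT}{Assumptions (OT)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

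\title{An Elementary Proof of the Optimal Transport Characterization\\
of Law-Invariant and Coherent Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonalli, Bonnet-Weill and Pfeiffer showed that, on a nonatomic probability space, every law-invariant coherent risk measure on $\Lbb^p$ is the value of a transport problem whose second marginal ranges over a target set. We prove this theorem with one finite-dimensional subgradient and one Riemann sum. The argument is the same for all $p\in[1,+\infty]$. It uses no infinite-dimensional duality, no rearrangement inequality and no optimal transport theory, and it does not need the Fatou property. A second finite-dimensional subgradient gives the accompanying duality formulas, without any closedness assumption on the target set.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

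\section{Introduction}

This article is concerned with the representation of risk measures by transport problems. Let $p,q\in[1,+\infty]$ be conjugate exponents, and let $R$ be a nonempty set of probability measures on $\R$ with uniformly bounded moments of order $q$. For a random variable $X\in\Lbb^p$ with law $\P_X$, set
\begin{equation}\label{eq:OT}
\rho_R(X)\triangleq\chi_R(\P_X),
\qquad\text{where}\qquad
\chi_R(m)\triangleq\sup_{\pi\in\Pi(m,R)}\int_{\R^2}xy\dd\pi(x,y).
\end{equation}
Here $\Pi(m,R)$ consists of the probability measures on $\R^2$ with first marginal $m$ and second marginal in $R$. The main theorem of Bonalli, Bonnet-Weill and Pfeiffer \cite[Theorem 4.3]{BBP} says that on a nonatomic space, every law-invariant coherent risk measure (a ``licorm'', in their terminology) has this form.

\begin{remark}[A guiding example]\label{rmk:intro}
The inequality $\E[Z]\le\rho(Z)$ for a licorm $\rho$ shows how our proof works. Suppose that $Z=h(U)$, where $U$ is uniform on $[0,1)$ and $h$ is a $1$-periodic step function. The variables $h(U+k/N)$, $1\le k\le N$, all have the law of $Z$, so by convexity their average has risk at most $\rho(Z)$. This average is a Riemann sum of $h$ and tends uniformly to $\E[Z]$, which gives the inequality. We shall do the same thing on each level set of a simple random variable.
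\end{remark}

\paragraph*{Overview of contributions}
Our main contribution is a short self-contained proof of \cite[Theorem 4.3]{BBP}, given in Theorem \ref{thm:main}. The original proof combines three imported results:
\begin{enumerate}
\item[(a)] the dual representation of coherent risk measures, which requires the Hahn--Banach theorem and the description of the dual of $\Lbb^p$, and for $p=+\infty$ the Fatou property and the Krein--\v{S}mulian theorem \cite{Delbaen};
\item[(b)] the sharp Hardy--Littlewood inequality on nonatomic spaces \cite[Lemma 4.60]{FS};
\item[(c)] the optimality of the monotone transport plan on the line.
\end{enumerate}
We use none of them. Given a simple random variable $X$, we take a subgradient $Y$ of $\rho$ at $X$ in the finite-dimensional space of functions of $X$. We then apply the averaging of Remark \ref{rmk:intro} to the conditional laws of an \emph{arbitrary} plan with second marginal $\P_Y$. This bounds the value of the plan by $\rho$, so optimal plans never have to be identified. Simple random variables are norm dense in every $\Lbb^p$, including $\Lbb^\infty$, and the theorem follows.

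We also give short proofs of the two companion results of \cite{BBP}. Theorem \ref{thm:direct} shows that $\rho_R$ is a licorm, and Theorem \ref{thm:duality} contains the duality formulas. Neither is used in the proof of Theorem \ref{thm:main}.

\paragraph*{Related works}
The characterization is a form of Kusuoka's theorem \cite{Kusuoka01}. Versions in terms of maximal correlation appear in \cite{Ruschendorf,EGH,ES}. The idea of approaching a conditional expectation by averages of equidistributed variables is taken from Jouini, Schachermayer and Touzi \cite[Lemma 4.2]{JST}. They combine it with duality between $\Lbb^\infty$ and finitely additive measures to show that the Fatou property is automatic, and Svindland \cite{Svindland} extended this to all nonatomic spaces. Dual representations by simple densities are also known, and are derived from Fenchel--Moreau duality in \cite[Theorem 8]{RX}.

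The closest argument is that of Kania \cite[Lemmas 2.5 and 2.7, Section 3]{Kania}, who works on $\Lbb^\infty([0,1])$ and already uses both finite-dimensional duality and cyclic shifts inside cells. His cells are dyadic. The representation is then obtained from the rearrangement inequality, a comparison of the dual sets at successive levels, martingale convergence and the Fatou property. Kusuoka \cite{Kusuoka07} also gave a simple proof of his representation for convex risk measures. As we recall it (we did not have its text at hand), it too passes to the limit from equiprobable finite spaces. Our proof differs in two choices. The cells are the level sets of $X$, whatever their masses, which removes the passage from equiprobable models to general ones. The shifts act on the transport plan, which removes quantile formulas and rearrangements.

\paragraph*{Organization of the paper}
Section \ref{sec:prelim} contains the definitions and a continuity lemma. Section \ref{sec:direct} shows that \eqref{eq:OT} defines a licorm, and Section \ref{sec:main} proves the converse. Duality is treated in Section \ref{sec:duality}.

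\section{Preliminaries on licorms}\label{sec:prelim}

\paragraph{Measures and random variables}
We fix a probability space $(\Omega,\mathcal A,\P)$ and write $\Lbb^p$ for $\Lbb^p(\Omega,\R)$. A random variable is \emph{simple} if it takes finitely many values. For a probability measure $m$ on $\R$, let $\mathcal M_p(m)$ be the norm of the identity map in $\Lbb^p(m)$, and let $\Pcal_p(\R)$ be the set of those $m$ for which it is finite. Apart from H\"older's inequality, the main proof relies only on the following textbook facts.
\begin{enumerate}
\item[(F1)] The space $\Lbb^p$ is complete. For each $X\in\Lbb^p$, rounding and truncation give Borel maps $s_j\colon\R\to\R$ with finite range such that $\|s_j(X)-X\|_p\to0$.
\item[(F2)] A nonatomic probability space carries a random variable that is uniform on $[0,1)$.
\item[(F3)] A real-valued convex function on a convex subset of a finite-dimensional Euclidean space has a subgradient at every point of the relative interior \cite[Theorem 23.4]{Rockafellar}.
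\end{enumerate}

\paragraph{Risk measures}
We follow the conventions of \cite{BBP}. In particular, risk measures take finite values.

\begin{definition}[Licorms]
A map $\rho\colon\Lbb^p\to\R$ is a \emph{coherent risk measure} if it is convex, nondecreasing for the almost sure order, and satisfies $\rho(\delta X)=\delta\rho(X)$ and $\rho(X+\alpha)=\rho(X)+\alpha$ for all $\delta\ge0$ and $\alpha\in\R$. It is a \emph{licorm} if in addition $\rho(X)$ depends only on $\P_X$.
\end{definition}

A coherent risk measure is subadditive and satisfies $\rho(\alpha)=\alpha$ for constants. Its continuity is well known \cite[Proposition 3.1]{RS}. We include the classical argument used for positive linear forms.

\begin{lemma}[Lipschitz continuity]\label{lem:lip}
For every coherent risk measure $\rho\colon\Lbb^p\to\R$, there is a constant $C$ such that $|\rho(X)-\rho(X')|\le C\|X-X'\|_p$ for all $X,X'\in\Lbb^p$.
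\end{lemma}

\begin{proof}
Let $C$ be the supremum of $\rho(Z)$ over all $Z\ge0$ with $\|Z\|_p\le1$. If $C=+\infty$, choose such variables $Z_n$ with $\rho(Z_n)\ge4^n$. Then $S\triangleq\sum_n2^{-n}Z_n\in\Lbb^p$ satisfies $\rho(S)\ge2^{-n}\rho(Z_n)\ge2^n$ for all $n$, which is absurd. So $C$ is finite, and $\rho(X)-\rho(X')\le\rho(|X-X'|)\le C\|X-X'\|_p$.
\end{proof}

\paragraph{Target sets}
We consider two conditions on a nonempty set $R\subset\Pcal_q(\R)$.

\begin{hypOT}\hfill
\begin{enumerate}
\item[\textnormal{(i)}] The number $L_R\triangleq\sup_{r\in R}\mathcal M_q(r)$ is finite.
\item[\textnormal{(ii)}] Every $r\in R$ is supported in $\R_+$ and has mean $1$.
\end{enumerate}
\end{hypOT}

Under (i), H\"older's inequality shows that $\chi_R$ is well defined and finite on $\Pcal_p(\R)$. For $R=\{r\}$ we write $\chi_r$ and $\Pi(m,r)$, so that $\chi_R=\sup_{r\in R}\chi_r$ in general.

\section{Risk measures defined by transport}\label{sec:direct}

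We begin with the direct half of the characterization \cite[Theorem 3.1 and Corollary 3.4]{BBP}, which holds on any probability space. All the axioms follow from one formula.

\begin{theorem}[Transport problems define licorms]\label{thm:direct}
Under Assumption \textnormal{(OT)-(i)}, the map $\rho_R\colon\Lbb^p\to\R$ is $L_R$-Lipschitz. If \textnormal{(OT)-(ii)} also holds, it is a licorm.
\end{theorem}

\begin{proof}
Let $\mathcal Q$ be the set of probability measures on $\Omega\times\R$ with first marginal $\P$ and second marginal in $R$. The map $(\omega,y)\mapsto(X(\omega),y)$ pushes each $Q\in\mathcal Q$ to an element of $\Pi(\P_X,R)$. Every $\pi\in\Pi(\P_X,R)$ arises in this way: take $Q(\mathrm d\omega,\mathrm dy)=\pi_{X(\omega)}(\mathrm dy)\,\P(\mathrm d\omega)$, where $\pi_x$ is a regular conditional law of $y$ given $x$ under $\pi$. Hence
\[
\rho_R(X)=\sup_{Q\in\mathcal Q}\int_{\Omega\times\R}X(\omega)\,y\dd Q(\omega,y),
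\]
and $\mathcal Q$ does not depend on $X$. By H\"older's inequality, each integral is a linear form in $X$ of norm at most $L_R$, which gives the Lipschitz bound. Under (ii), these forms are nondecreasing and send $1$ to $1$, so their supremum is coherent. Law invariance is clear from \eqref{eq:OT}.
\end{proof}

\section{Elementary characterization of licorms}\label{sec:main}

We now prove the main theorem. It contains \cite[Theorem 4.3]{BBP}, where the Fatou property is assumed in addition when $p=+\infty$.

\begin{theorem}[Every licorm is a transport value]\label{thm:main}
Let $(\Omega,\mathcal A,\P)$ be nonatomic, let $p\in[1,+\infty]$, and let $\rho\colon\Lbb^p\to\R$ be a licorm. Then there is a set $R$ of finitely supported probability measures, satisfying Assumptions \textnormal{(OT)-(i)} and \textnormal{(ii)}, such that $\rho(X)=\chi_R(\P_X)$ for all $X\in\Lbb^p$.
\end{theorem}

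The elements of $R$ are supplied by the next proposition.

\begin{proposition}[A supporting transport problem]\label{prop:key}
Under the hypotheses of Theorem \ref{thm:main}, for every simple $X$ there is a simple $Y$ such that
\begin{equation}\label{eq:key}
\E[XY]=\rho(X)
\qquad\text{and}\qquad
\chi_{\P_Y}(\P_Z)\le\rho(Z)\quad\text{for all }Z\in\Lbb^p.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1 -- Choice of $Y$.}
Let $A_1,\dots,A_n$ be the level sets of $X$. After changing $X$ on a null set, they all have positive probability. Equip $V\triangleq\operatorname{span}(\one_{A_1},\dots,\one_{A_n})$ with the inner product of $\Lbb^2$. By (F3), there is $Y=\sum_iy_i\one_{A_i}$ such that $\rho(W)\ge\rho(X)+\E[(W-X)Y]$ for all $W\in V$. Taking $W=0$ and $W=2X$ gives $\E[XY]=\rho(X)$, and therefore
\begin{equation}\label{eq:sub}
\E[WY]\le\rho(W)\qquad\text{for all }W\in V.
\end{equation}

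\emph{Step 2 -- Averaging a plan.}
Let $Z$ be simple and let $\pi\in\Pi(\P_Z,\P_Y)$. Denote by $m_i$ the law of $x$ under $\pi$ given the event $\{y=y_i\}$, which has positive mass. Whether or not the $y_i$ are distinct, we have
\begin{equation}\label{eq:split}
\pi=\sum_{i=1}^n\P(A_i)\,m_i\otimes\delta_{y_i}.
\end{equation}
Since $m_i$ has finite support, there is a $1$-periodic step function $h_i$ whose law under the Lebesgue measure on $[0,1)$ is $m_i$. Applying (F2) to each $A_i$, choose a random variable $U$ that is uniform on $[0,1)$ conditionally on each $A_i$. For $t\in\R$, set
\[
Z_t\triangleq\sum_{i=1}^nh_i(U+t)\,\one_{A_i}
\qquad\text{and}\qquad
W\triangleq\sum_{i=1}^n\Big(\int_0^1h_i(u)\dd u\Big)\one_{A_i}\in V.
\]
Each $Z_t$ has law $\sum_i\P(A_i)m_i=\P_Z$, so $\rho(Z_t)=\rho(Z)$. On $A_i$, the average $\frac1N\sum_{k=1}^NZ_{k/N}$ is a Riemann sum of $h_i$ over one period, with mesh $1/N$. It therefore converges uniformly to $W$. Using in turn \eqref{eq:split}, \eqref{eq:sub}, Lemma \ref{lem:lip} and convexity, we obtain
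\begin{equation}\label{eq:chain}
\int_{\R^2}xy\dd\pi=\E[WY]\le\rho(W)=\lim_{N\to\infty}\rho\Big(\frac1N\sum_{k=1}^NZ_{k/N}\Big)\le\rho(Z).
\end{equation}

For arbitrary $Z\in\Lbb^p$ and $\pi\in\Pi(\P_Z,\P_Y)$, take maps $s_j$ for $Z$ as in (F1). Applying \eqref{eq:chain} to the image of $\pi$ under $(x,y)\mapsto(s_j(x),y)$ gives $\int s_j(x)y\dd\pi\le\rho(s_j(Z))$. By H\"older's inequality and Lemma \ref{lem:lip}, we may let $j\to\infty$, and \eqref{eq:key} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $R$ be the set of laws of all simple $Y$ that satisfy \eqref{eq:key} for some simple $X$. For such a $Y$ and any $Z\in\Lbb^p$, the law of $(Z,Y)$ lies in $\Pi(\P_Z,\P_Y)$, so
\begin{equation}\label{eq:test}
\E[ZY]\le\rho(Z)\le C\|Z\|_p.
\end{equation}
Taking $Z=\pm1$ gives $\E[Y]=1$. Taking $Z=-\one_{\{Y<0\}}$, for which $\rho(Z)\le0$, gives $Y\ge0$. Taking $Z=Y^{q-1}$ if $q<+\infty$ (with $0^0=1$), and $Z=\one_{\{Y=\|Y\|_\infty\}}$ if $q=+\infty$, gives $\|Y\|_q\le C$. Thus $R$ satisfies (OT)-(i) and (ii).

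By \eqref{eq:key}, we have $\rho_R\le\rho$. Conversely, let $X\in\Lbb^p$, choose simple $X_j\to X$ in $\Lbb^p$, and let $Y_j$ be associated with $X_j$ by Proposition \ref{prop:key}. Then
\begin{equation}\label{eq:end}
\rho_R(X)\ge\E[XY_j]\ge\rho(X_j)-C\|X-X_j\|_p,
\end{equation}
and the right-hand side tends to $\rho(X)$ by Lemma \ref{lem:lip}.
\end{proof}

\begin{remark}[Dual representation and Fatou property]
By \eqref{eq:test} and \eqref{eq:end}, $\rho(X)$ is the supremum of $\E[XY]$ over a family of simple probability densities $Y$. The dual representation from which \cite{BBP} starts is thus a by-product of the proof. Each of these linear forms is continuous along uniformly bounded sequences converging in probability, so $\rho$ is lower semicontinuous along such sequences. This is the Fatou property, and we recover the coherent case of the results of \cite{JST,Svindland}.
\end{remark}

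\section{Duality formulas}\label{sec:duality}

Section \ref{sec:main} used convexity with respect to the values of a simple random variable. When $R$ is convex, $\chi_R$ is also concave with respect to the weights of a discrete law, and this yields \cite[Theorem 5.1]{BBP}. Deriving Kantorovich duality from the dependence of the value on the marginals is a classical idea, see e.g.\ \cite[Section 4]{Bouchitte}. The assignment in Step 1 below is the usual one in semi-discrete transport \cite{AHA}.

Fix $m\in\Pcal_p(\R)$, and put $\Xcal\triangleq\supp(m)$ and $\Ycal_R\triangleq\bigcup_{r\in R}\supp(r)$. Let $\Ccal^0_p(\Xcal)$ be the space of continuous functions $f$ on $\Xcal$ such that $|f(x)|$ is at most a multiple of $1+|x|^p$ (such that $f$ is bounded, if $p=+\infty$). Define $\Ccal_q^0(\Ycal_R)$ in the same way, and for $g$ in this space set
\[
\sigma_R(g)\triangleq\sup_{r\in R}\int g\dd r
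\qquad\text{and}\qquad
g^*(x)\triangleq\sup_{y\in\Ycal_R}\big(xy-g(y)\big).
\]
The function $g^*$ is convex and has an affine minorant, so $\int g^*\dd m$ is well defined in $(-\infty,+\infty]$. Let $K$ be the set of pairs $(f,g)\in\Ccal^0_p(\Xcal)\times\Ccal^0_q(\Ycal_R)$ with $xy\le f(x)+g(y)$ on $\Xcal\times\Ycal_R$. Unlike \cite{BBP}, we do not require $R$ to be weak-$^*$ closed.

\begin{theorem}[Duality for convex target sets]\label{thm:duality}
If $R$ is convex and satisfies Assumption \textnormal{(OT)-(i)}, then
\begin{equation}\label{eq:duality}
\chi_R(m)=\inf_{g\in\Ccal^0_q(\Ycal_R)}\Big\{\int g^*\dd m+\sigma_R(g)\Big\}
=\inf_{(f,g)\in K}\Big\{\int f\dd m+\sigma_R(g)\Big\}.
\end{equation}
If $(f,g)$ attains the second infimum, then $g$ attains the first.
\end{theorem}

\begin{proof}
We have $xy\le g^*(x)+g(y)$, and $g^*\le f$ on $\Xcal$ whenever $(f,g)\in K$. Integrating gives \eqref{eq:duality} with ``$\le$'' in place of both equalities, and gives the last assertion once \eqref{eq:duality} is known. It remains to find pairs in $K$ whose cost is close to $\chi_R(m)$.

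Fix $\eps>0$. By (F1), there is a Borel map $s$ with finitely many values $x_1,\dots,x_n$ such that $\|s-\mathrm{id}\|_{\Lbb^p(m)}<\eps$. After changing $s$ on a null set, every $\bar a_i\triangleq m(\{s=x_i\})$ is positive. For a probability vector $a\in\R^n$, set $\Phi(a)\triangleq\chi_R(\sum_ia_i\delta_{x_i})$. Theorem \ref{thm:direct}, applied on the space $(\R,m)$, gives $\Phi(\bar a)\le\chi_R(m)+L_R\eps$.

\smallskip
\emph{Step 1 -- The discrete problem.}
Since $R$ is convex, a mixture of admissible plans is admissible for the mixture of their first marginals. Hence $\Phi$ is concave on the simplex. Affine functions on the simplex are restrictions of linear ones, so (F3) gives $\varphi\in\R^n$ such that $\Phi(a)\le\sum_ia_i\varphi_i$ for all $a$, with equality at $\bar a$. Define
\[
g_0(y)\triangleq\max_{1\le i\le n}\,(x_iy-\varphi_i),
\]
and let $I(y)$ be the least maximizing index. Given $r\in R$, put $a_i\triangleq r(\{I=i\})$. The law of $(x_{I(y)},y)$ under $r$ belongs to $\Pi(\sum_ia_i\delta_{x_i},R)$, so
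\[
\int g_0\dd r=\int x_{I(y)}\,y\dd r(y)-\sum_ia_i\varphi_i\le\Phi(a)-\sum_ia_i\varphi_i\le0.
\]
Thus $\sigma_R(g_0)\le0$.

\smallskip
\emph{Step 2 -- The rounding error.}
The inequality $zy\le u(z)+v(y)$ holds on $\R\times\Ycal_R$ with
\[
\begin{array}{lll}
u(z)=L_R|z|, & v(y)=0, & \text{if }p=1,\\[2pt]
u(z)=\eps^{1-p}|z|^p, & v(y)=\eps|y|^q, & \text{if }1<p<+\infty,\\[2pt]
u=0\text{ on }[-\eps,\eps]\text{ and }+\infty\text{ elsewhere},\quad & v(y)=\eps|y|,\quad & \text{if }p=+\infty.
\end{array}
\]
In each case $\int u(x-s(x))\dd m(x)+\sigma_R(v)\le c\,\eps$, where $c$ depends only on $p$ and $L_R$. Let $g\triangleq g_0+v\in\Ccal^0_q(\Ycal_R)$. Writing $xy=x_iy+(x-x_i)y$, we get
\begin{equation}\label{eq:gstar}
g^*(x)\le\varphi_i+u(x-x_i)\qquad\text{for all }x\in\R\text{ and all }i.
\end{equation}
The convex function $g^*$ is therefore finite, and hence continuous, on an open set containing $\Xcal$. This set is $\R$ if $p<+\infty$, and $\bigcup_i(x_i-\eps,x_i+\eps)$ otherwise. Together with the affine minorant, \eqref{eq:gstar} shows that $g^*\in\Ccal^0_p(\Xcal)$, so $(g^*,g)\in K$. Finally, using \eqref{eq:gstar} with $x_i=s(x)$ gives
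\[
\int g^*\dd m+\sigma_R(g)\le\sum_i\bar a_i\varphi_i+c\,\eps=\Phi(\bar a)+c\,\eps\le\chi_R(m)+(L_R+c)\,\eps.
\]
Since $\eps$ is arbitrary, \eqref{eq:duality} follows.
\end{proof}

\section{Conclusion}

The transport characterization of licorms and its duality formulas both reduce to supporting hyperplanes in $\R^n$, taken with respect to the values of a discrete law in the first case and to its weights in the second. The general case then follows by approximation in norm, which is why neither the Fatou property nor the closedness of the target set is needed. We have not revisited the other results of \cite{BBP}, such as the existence of dual solutions and the computation of explicit target sets.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{AHA} F.~Aurenhammer, F.~Hoffmann and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 20:61--76, 1998.

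\bibitem{BBP} R.~Bonalli, B.~Bonnet-Weill and L.~Pfeiffer. A characterization of law-invariant and coherent risk measures through optimal transport. arXiv:2512.19157, 2025.

\bibitem{Bouchitte} G.~Bouchitt\'e. Convex analysis and duality. arXiv:2004.09330, 2020.

\bibitem{Delbaen} F.~Delbaen. Coherent risk measures on general probability spaces. In \emph{Advances in Finance and Stochastics}, pages 1--37. Springer, 2002.

\bibitem{EGH} I.~Ekeland, A.~Galichon and M.~Henry. Comonotonic measures of multivariate risks. \emph{Math. Finance}, 22:109--132, 2012.

\bibitem{ES} I.~Ekeland and W.~Schachermayer. Law invariant risk measures on $L^\infty(\R^d)$. \emph{Stat. Risk Model.}, 28:195--225, 2011.

\bibitem{FS} H.~F\"ollmer and A.~Schied. \emph{Stochastic Finance: An Introduction in Discrete Time}. De Gruyter, third edition, 2011.

\bibitem{JST} E.~Jouini, W.~Schachermayer and N.~Touzi. Law invariant risk measures have the Fatou property. \emph{Adv. Math. Econ.}, 9:49--71, 2006.

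\bibitem{Kania} T.~Kania. Coherent risk from finite models. arXiv:2602.00784, 2026.

\bibitem{Kusuoka01} S.~Kusuoka. On law invariant coherent risk measures. \emph{Adv. Math. Econ.}, 3:83--95, 2001.

\bibitem{Kusuoka07} S.~Kusuoka. A remark on law invariant convex risk measures. \emph{Adv. Math. Econ.}, 10:91--100, 2007.

\bibitem{RX} M.~Rahsepar and F.~Xanthos. On the extension property of dilatation monotone risk measures. arXiv:2002.11865, 2020.

\bibitem{Rockafellar} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Ruschendorf} L.~R\"uschendorf. Law invariant convex risk measures for portfolio vectors. \emph{Statist. Decisions}, 24:97--108, 2006.

\bibitem{RS} A.~Ruszczy\'nski and A.~Shapiro. Optimization of convex risk functions. \emph{Math. Oper. Res.}, 31:433--452, 2006.

\bibitem{Svindland} G.~Svindland. Continuity properties of law-invariant (quasi-)convex risk functions on $L^\infty$. \emph{Math. Financ. Econ.}, 3:39--43, 2010.

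\end{thebibliography}}

\end{document}
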